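# Finite-Dimensional Realizations of Markov Decision Processes with Infinite State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a Markov decision process (MDP) with infinitely many states and finitely many actions can be reproduced exactly, up to bisimulation, by a Lipschitz model on a compact subset of $\mathbb R^k$. Let $D_0$ be the infimum, over discount factors, of the box dimension of the bisimulation metric. If the MDP is deterministic, or is driven by uniform noise on a fixed finite set, we prove that such a model exists when $k>D_0$ and does not exist when $k<D_0$. For arbitrary noise, $k>D_0$ still gives an exact model with Hölder transitions. Lipschitz transitions may then be impossible: we construct countable Markov chains with arbitrarily small $D_0$ that have no Lipschitz model in any finite dimension.

## 1 Introduction

The classical guarantees for planning in an infinite MDP rest on a structural assumption. The state is a point in a bounded region of $\mathbb R^k$, and rewards and transitions are Lipschitz functions of it. A grid of polynomial size then achieves any desired accuracy (Bertsekas, 1975; Chow & Tsitsiklis, 1991). Many systems are not given in this form, because their states are images, histories or beliefs. Work on representation learning postulates a hidden Lipschitz model and searches for it (Gelada et al., 2019; Song et al., 2024). When does such a model exist, and how many coordinates does it need?

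For linear systems this is the realization problem, and the answer is the rank of the Hankel matrix (Ho & Kalman, 1966). There are related theories for polynomial and smooth systems (Sontag, 1979; Jakubczyk, 1980) and for linear stochastic systems up to bisimulation (Pola et al., 2016). They use algebraic or differentiable structure, which a general MDP lacks.

A general MDP does carry the bisimulation metric of Ferns, Panangaden and Precup (2005), which measures how differently two states behave. It is known that, for small enough discount, distances in a Lipschitz model bound this metric from above (Gelada et al., 2019). The box dimension of the metric is therefore a lower bound on the number of coordinates.

Existing tools do not give a converse. Assouad's (1983) embedding requires the doubling property, which is much stronger than finite box dimension. Mañé's theorem and its refinements embed a set of box dimension $D$ using more than $2D$ coordinates, with an inverse that is only Hölder (Mañé, 1981; Foias & Olson, 1996; Hunt & Kaloshin, 1999). A Lipschitz inverse can be impossible (Eden et al., 2013). A compact space of upper box dimension below $k$ is a Lipschitz image of a subset of $\mathbb R^k$ (Balka & Keleti, 2024), but that result does not lift the dynamics.

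We prove the converse when the noise is bounded, and show that it can fail otherwise. Let $D_0$ be as in the abstract. For finite action sets and bounded rewards, our results are these.

- Every MDP has an exact model with Lipschitz rewards and Hölder transitions in each dimension $k>D_0$ (theorem 4.1).
- If the noise is uniform on a fixed finite set, the transitions can be made Lipschitz in the same dimension (theorem 4.2). The least dimension of a Lipschitz model is then $\lceil D_0\rceil$, unless $D_0$ is an integer, when it is $D_0$ or $D_0+1$. Such an MDP has a finite-dimensional Lipschitz model if and only if it has finite approximants of polynomial size.
- If the number of random bits per step is finite but unbounded, this equivalence can fail (theorem 5.1).

We allow several model states to represent the same behaviour. The model state may thus depend on the history, and no continuous encoder is claimed. We also make no attempt to keep Lipschitz constants small.

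Sections 2 and 3 contain definitions and three geometric lemmas. Section 4 constructs the models and section 5 gives the counterexample. Small examples follow in section 6, and open questions in section 7.

## 2 Background

### 2.1 Markov Decision Processes

An MDP $M=(S,A,P,r)$ has a Polish state space $S$, a finite action set $A$, rewards $r^a_s\in[0,1]$ continuous in $s$, and transition laws $P^a_s$ weakly continuous in $s$.

We say that $M$ has *bounded noise* if, for some integer $q$, every $P^a_s$ is the uniform distribution on a list of $q$ states, with repetitions allowed. Equivalently, the next state is $f_{a,o}(s)$ with $o$ uniform on $\{1,\dots,q\}$. Nothing is assumed about the individual maps $f_{a,o}$. Deterministic MDPs are the case $q=1$.

Logarithms are to base 2, and $|\cdot|$ is the maximum norm on $\mathbb R^k$.

### 2.2 Bisimulation Metrics

For a bounded continuous semimetric $h$, the Kantorovich distance $W_h(P,Q)$ is the least expected value of $h$ under a coupling of $P$ and $Q$. We write $W$ when $h$ is the distance on $\mathbb R^k$. This quantity is jointly convex in $(P,Q)$, and optimal couplings can be selected measurably (Villani, 2009).

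**Theorem 2.1** (Ferns et al., 2005). *For $c\in(0,1)$, let*
$$F_c(h)(s,s')=\max_{a\in A}\big(|r^a_s-r^a_{s'}|+c\,W_h(P^a_s,P^a_{s'})\big).$$
*The iterates $F_c^n(0)$ converge to a fixed point $d_c$, with uniform error at most $c^n/(1-c)$. Two states are bisimilar exactly when their distance is zero. The optimal value function for any discount $\gamma\le c$ is 1-Lipschitz for $d_c$.*

The iterates are continuous, and hence so is $d_c$. States of different MDPs are compared in the disjoint union.

**Lemma 2.2.** *Let $\pi$ be a Borel map from one MDP to another with $r^a_z=r^a_{\pi z}$ and $\pi_*P^a_z=P^a_{\pi z}$. Then $z$ is bisimilar to $\pi z$, and so $d_c(z,z')=d_c(\pi z,\pi z')$.*

*Proof.* Coupling each successor with its image gives $\Delta\le c\Delta$ for $\Delta=\sup_z d_c(z,\pi z)$. □

We call such a map a *factor map*.

### 2.3 Dimension and Realizations

Let $N_c(\epsilon)$ be the least size of an $\epsilon$-net in $(S,d_c)$. Define
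$$D_c=\limsup_{\epsilon\to0}\frac{\log N_c(\epsilon)}{\log(1/\epsilon)},\qquad D_0=\inf_{0<c<1}D_c .$$

**Definition 2.3.** A *$k$-dimensional realization* of $M$, for $k\ge1$, is an MDP with the same actions on a compact set $Z\subseteq\mathbb R^k$, such that every state of $M$ is bisimilar to a state in $Z$.

- It is *$\alpha$-Hölder* if, for some $L$, we have $|r^a_z-r^a_{z'}|\le L|z-z'|$ and $W(P^a_z,P^a_{z'})\le L|z-z'|^\alpha$.
- It is *Lipschitz* if this holds with $\alpha=1$.
- It is *$c$-regular* if $d_c(z,z')\le C|z-z'|$ for some $C$.

In a $c$-regular realization, the optimal value functions for all $\gamma\le c$ are Lipschitz in the coordinates. The appendix shows that $Z$ can always be enlarged to a cube.

**Proposition 2.4.**

1. *If $c<c'$, then $D_c\le D_{c'}\le D_c\log c/\log c'$. So $D_0<\infty$ if and only if every $D_c$ is finite.*
2. *$D_c<\infty$ if and only if $M$ has approximants of polynomial size: for each $\epsilon$ there is a finite MDP with $\mathrm{poly}(1/\epsilon)$ states that has a state within $d_c$-distance $\epsilon$ of each state of $M$.*
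3. *A $c$-regular realization of dimension $k$ forces $N_c(\epsilon)=O(\epsilon^{-k})$, so $k\ge D_c$. A Lipschitz realization is $c$-regular for small $c$, so its dimension is at least $D_0$.*

*Proof.* (1) Induction on the iterates gives $d_c\le d_{c'}\le(c'/c)^nd_c+c'^n/(1-c')$. Hence a $c^n$-net for $d_c$ is an $O(c'^n)$-net for $d_{c'}$.

(2) Restrict $M$ to an $\epsilon$-net and round each successor to a nearest net point. The largest distance $\Delta$ from a state to its representative in this finite MDP satisfies $\Delta\le\epsilon+c\Delta$. Conversely, an approximant with $n$ states gives $N_c(2\epsilon)\le n$.

(3) For the first claim, cover $Z$ by a grid. For the second, if $cL<1$ then induction on the iterates gives $d_c(z,z')\le L|z-z'|/(1-cL)$. □

When $D_c<\infty$, let $(K,d)$ be the completion of the metric quotient of $(S,d_c)$. It is compact and has upper box dimension $D_c$. By the fixed point equation, the rewards and the pushed-forward transition laws extend to $K$ and satisfy
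$$|r^a_x-r^a_y|+c\,W_d(P^a_x,P^a_y)\le d(x,y).\tag{1}$$
The map $S\to K$ is a factor map with dense image. So $d$ is the bisimulation metric of $K$, and every realization of $K$ is one of $M$. Bounded noise passes to $K$ by compactness. We write $N(\epsilon)$ for the least size of an $\epsilon$-net in $K$.

## 3 Geometric Tools

We first need a way of rounding under which nearby points have few possible images. The proof is the ball-growing argument of Awerbuch and Peleg (1990) and Linial and Saks (1993).

**Lemma 3.1.** *Let $\rho>0$ and $m=1+\log N(\rho)$. There is a map $\phi:K\to K$ with finite range such that $d(x,\phi x)\le6\rho m$ for all $x$, and $\phi$ takes at most $m$ values on each ball of radius $2\rho$.*

*Proof.* We cluster a smallest $\rho$-net in rounds. At the start of a round, all unclustered points are available. Pick an available point $p$, and let $B_i$ be the set of available points within $6\rho i$ of it. Some $i\le\log N(\rho)$ has $|B_{i+1}|\le2|B_i|$. Make $B_i$ a cluster with centre $p$, and make $B_{i+1}$ unavailable. Repeat until no point is available.

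Each round clusters at least half of the remaining points, so there are at most $m$ rounds. Clusters from the same round are more than $6\rho$ apart. Let $\phi x$ be the centre of the cluster containing a nearest net point to $x$. The net points used by a ball of radius $2\rho$ form a set of diameter at most $6\rho$, which meets at most one cluster per round. □

Our realizations will be sets of infinite branches of trees. All trees are rooted, with finite levels and no leaves.

**Lemma 3.2.** *Let $w$ be a positive function on the nodes of a tree, with*
$$w(B)\ge4^k\sum_{B'\text{ child of }B}w(B').$$
*The branches can be identified with the points of a compact set $Z\subseteq\mathbb R^k$ so that:*

1. *if $z$ and $z'$ both pass through $B$, then $|z-z'|\le2w(B)^{1/k}$;*
2. *if $B$ is the first node of $z$ that is not on $z'$, then $|z-z'|\ge\frac12w(B)^{1/k}$.*

*Proof.* Let $\ell(B)$ be the power of two in $[w(B)^{1/k},2w(B)^{1/k})$. Starting at the root, we give each node $B$ a closed cube of side $\ell(B)$. Cubes of side $2\ell(B')$, one for each child, have total volume at most $\ell(B)^k$. All sides are powers of two, so these cubes can be placed, largest first, as dyadic subcubes of the cube of $B$ with disjoint interiors. Put the cube of $B'$ at the centre of its subcube. Each branch determines a point, and both estimates follow. □

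The next lemma chooses weights that make a given dynamics Lipschitz. It is similar in spirit to the construction of doubling measures by Vol'berg and Konyagin (1987).

**Lemma 3.3.** *Consider a tree with levels $\mathcal V_i$, finitely many maps $g$ from branches to branches, and a map $\pi$ from branches to $K$. Assume the following.*

1. *The level-$i$ node of $g(z)$ depends only on the level-$(i+1)$ node of $z$. The resulting maps $\mathcal V_{i+1}\to\mathcal V_i$, and the parent map, have fibres of size bounded independently of $i$.*
2. *Branches sharing a level-$i$ node have $\pi$-images within $\epsilon_i>0$ of each other.*
3. $\sum_i(2\cdot4^k)^i\,|\mathcal V_i|\,\epsilon_i^k<\infty$.

*Then the branches can be identified with a compact set $Z\subseteq\mathbb R^k$ on which $\pi$ and all the maps $g$ are Lipschitz.*

*Proof.* Consider finite walks on the nodes. A down step moves to a child and has weight $4^k$. An up step applies one of the maps in assumption 1 and has weight $\theta\in(0,1)$. A walk ending at level $i$ has weight $\epsilon_i^k$ times the product of its step weights. Let $w(B)$ be the total weight of the walks starting at $B$.

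Take a walk from the root that has $u$ up steps and ends at level $i$. It has $i+u$ down steps, and there are at most $2^{i+2u}$ ways to order the two kinds. Read it backwards from its last node. A down step can be undone in one way, and an up step in at most a constant number $\Lambda$ of ways. Hence
$$w(\text{root})\le\sum_i(2\cdot4^k)^i|\mathcal V_i|\,\epsilon_i^k\ \sum_u(4^{k+1}\Lambda\theta)^u,$$
which is finite for small $\theta$.

Splitting off the first step shows that $w$ is finite everywhere and satisfies the hypothesis of lemma 3.2. It also shows that $w(B)\ge\epsilon_i^k$ for $B\in\mathcal V_i$, and that $w(B)\ge\theta w(B'')$ whenever an up step leads from $B$ to $B''$.

Apply lemma 3.2, and let $B\in\mathcal V_i$ be the last common node of $z\ne z'$. Each child of $B$ has weight at least $\theta w(B)$, so
$$|z-z'|\ge\tfrac12(\theta w(B))^{1/k}.$$
On the other hand, $d(\pi z,\pi z')\le\epsilon_i\le w(B)^{1/k}$. The branches $g(z)$ and $g(z')$ share a node of weight at most $w(B)/\theta$, namely the image of $B$, or the root if $i=0$. So $|g(z)-g(z')|\le2(w(B)/\theta)^{1/k}$. □

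## 4 Realization Theorems

### 4.1 Arbitrary Noise

**Theorem 4.1.** *If $k>D_c$ and $0<\alpha<1-D_c/k$, then $M$ has a $k$-dimensional realization that is $c$-regular and $\alpha$-Hölder.*

*Proof.* Choose $\eta>0$ so small that $\beta=(1+\eta)^{-1}-D_c/k$ exceeds $(1+\eta)\alpha$. For $j\ge1$ let $n_j=(1+\eta)^j$ and $\rho_j=2^{-n_j}$. Take $\phi_j$ and $m_j=O(n_j)$ from lemma 3.1. Put $e_j=7\rho_jm_j$, and $e_0=e_{-1}=1/(1-c)$.

Given $x\in K$, draw points $s_j\in\phi_j(K)$ independently, choosing $s$ with probability proportional to
$$\max\big(0,\ \rho_j-d(x,\phi_j^{-1}(s))\big).$$
These functions of $x$ are 1-Lipschitz and sum to at least $\rho_j$, and at most $m_j$ of them are nonzero at any point. So $d(x,s_j)\le e_j$, and the laws of $s_j$ for $x$ and $y$ differ by at most $2m_jd(x,y)/\rho_j$ in total variation. Let $\sigma_x$ be the law of the whole sequence.

Form the tree whose level-$j$ nodes are the tuples $(s_1,\dots,s_j)$ that are possible for some $x$. Locating $x$ to within $\rho_j$ leaves at most $m_l$ choices for each $s_l$. So level $j$ has at most
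$$N(\rho_j)\,m_1\cdots m_j\le2^{(D_c+o(1))n_j}$$
nodes. Along any branch, $d(s_j,s_l)\le e_j+e_l$. The limit $\pi=\lim_l s_l$ therefore exists and lies within $e_j$ of $s_j$. Also $\pi_*\sigma_x=\delta_x$, so $\pi$ is onto.

For a node $B$ of level $j$, let $w(B)$ be the sum of $4^{k(l-j)}e_{l-1}^k$ over $B$ and its descendants, where $l$ is the level of the node being counted. Then
$$e_{j-1}\le w(B)^{1/k}\le2^{-(\beta-o(1))n_j},$$
and lemma 3.2 gives a set $Z$. Branches that first differ at level $j$ are at least $e_{j-1}/2$ apart, while their $\pi$-images are at most $2e_{j-1}$ apart. So $\pi$ is Lipschitz.

Couple $\sigma_x$ and $\sigma_y$ optimally in each coordinate, and use $\min(1,t)\le t^\alpha$. This gives
$$W(\sigma_x,\sigma_y)\le C\sum_j\Big(\frac{2m_j\,d(x,y)}{\rho_j}\Big)^\alpha2^{-(\beta-o(1))n_j/(1+\eta)}\le C'd(x,y)^\alpha .$$
Define $r^a_z=r^a_{\pi z}$ and $P^a_z=\int\sigma_x\,P^a_{\pi z}(dx)$. By convexity, Jensen's inequality and (1), this MDP is $\alpha$-Hölder. Since $\pi$ is a Lipschitz factor map onto $K$, lemma 2.2 shows that it is a $c$-regular realization. □

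Lipschitz transitions are easy to obtain in two cases. If $x\mapsto P^a_x$ is Lipschitz on $K$ in total variation, the realization just built is Lipschitz. If $K$ is doubling, Assouad's theorem embeds $(K,\sqrt d)$ bi-Lipschitzly in some Euclidean space, and Jensen's inequality makes the transitions Lipschitz for $\sqrt d$. The next theorem assumes neither condition.

### 4.2 Bounded Noise

**Theorem 4.2.** *Suppose that $M$ has bounded noise, with lists of length $q$, and that $k>D_c$. Then $M$ has a $k$-dimensional realization that is $c$-regular and Lipschitz. Its transitions have the form $z\mapsto g_{a,o}(z)$, where $o$ is uniform on $\{1,\dots,q\}$ and each $g_{a,o}$ is Lipschitz.*

A Lipschitz map of $\mathbb R^k$ moves only boundedly many bits per step from fine scales to coarse ones. Finite box dimension, however, allows many bits to become relevant at once. We will therefore transmit an old description of the state slowly, and keep a record of recent inputs with which to update it. This resembles the de-amortization of data structures (Overmars & van Leeuwen, 1981) and the multiscale codes used for symbolic extensions (Boyle & Downarowicz, 2004).

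*Proof.* **Step 1: parameters.** Enumerate the successors of $x\in K$ under $a$ arbitrarily, as $f_{a,1}(x),\dots,f_{a,q}(x)$. By Birkhoff's theorem, some optimal coupling of two such lists is a permutation. By (1), we can thus fix, for all $a,x,y$, a matching of the two lists in which matched points are within $Ld(x,y)$, where $L=q/c$.

Fix $D\in(D_c,k)$ and a power of two $J\ge2$ with $D(1+2/J)^5<k$. Put
$$G=64J,\qquad T_j=2^{\lfloor j/J\rfloor},\qquad i_j=T_0+\dots+T_{j-1}.$$
For $j\ge J$ we have
$$T_{j+1}\le2T_j,\qquad T_j\le i_j,\qquad i_{j+1}\le2JT_j,\qquad i_{j+1}\le(1+2/J)\,i_j.\tag{2}$$

Let $R>1+2G\log L$ be a large constant, to be fixed in step 5. Put $\rho_j=2^{-Ri_j}$, take $\phi_j$ and $m_j=O(i_j)$ from lemma 3.1, and put $e_j=6\rho_jm_j$. For large $l$, (2) gives $3e_lL^{GT_l}\le\rho_{l-1}/2$. So there is $j_0\ge J$ such that
$$\sum_{l>j}3e_lL^{GT_l}\le\rho_j\qquad(j\ge j_0).\tag{3}$$

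**Step 2: a tower of approximate states.** A *history* of length $t$ consists of a point $x_0\in K$ and inputs $(a,o)$ at times $0,\dots,t-1$. It determines points $s_j(t)$, for $j\ge j_0$, as follows. Initially $s_j(0)=\phi_jx_0$. On input $(a,o)$ at time $t$:

- The lowest level moves to $s^-_{j_0}=f_{a,o}(s_{j_0}(t))$.
- Inductively, $s^-_{j+1}$ is the entry in the list of $s_{j+1}(t)$ matched to the entry chosen at level $j$.
- If $GT_j$ divides $t+1$, level $j$ is *refreshed*, meaning that $s_j(t+1)=\phi_j(s^-_{j+1})$. Otherwise $s_j(t+1)=s^-_j$.

We claim that
$$d(s_j(t),s_{j+1}(t))\le3e_jL^{\,t\bmod GT_j}.$$
This holds at $t=0$. If it holds at time $t$, the move multiplies the bound by $L$, and in particular $d(s^-_j,s^-_{j+1})\le3e_jL^{GT_j}$. If level $j$ is not refreshed, then neither is level $j+1$, and the claim persists. If it is refreshed, $s_j(t+1)$ is within $e_j$ of $s^-_{j+1}$. By (3), $s_{j+1}(t+1)$ is within $e_{j+1}+3e_{j+1}L^{GT_{j+1}}\le2e_j$ of the same point. This proves the claim.

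Hence $x_t=\lim_js_j(t)$ exists. Only finitely many levels are refreshed at each step, so (3) gives
$$d(s_{j+1}(t),x_t)\le\rho_j,\qquad d(s^-_{j+1},x_{t+1})\le\rho_j.\tag{4}$$
As $o$ ranges over $\{1,\dots,q\}$, the point $s_j^-$ runs through the successor list of $s_j(t)$. Letting $j\to\infty$, we obtain:
$$\text{if $o$ is uniform, then $x_{t+1}$ has law $P^a_{x_t}$.}\tag{5}$$

**Step 3: finite descriptions.** Put
$$Y_j(t)=\big(t\bmod GT_j,\ s_{j_0}(t),\dots,s_j(t)\big).$$
For $t<0$, let $Y_j(t)=Y_j(0)$, and let the input be a blank symbol that changes nothing. We need two properties.

*(a) For $t\le t'\le t+GT_j$, the value $Y_{j+1}(t)$ and the intervening inputs determine $Y_j(t')$.*

Indeed, $Y_j$ can be updated from its own value and the input, except when level $j$ is refreshed. At those steps the previous value of $Y_{j+1}$ suffices. So we can follow $Y_{j+1}$ until just before its next refresh, compute $Y_j$ at that refresh, and follow $Y_j$ for another $GT_j-1$ steps.

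*(b) Over all histories, $Y_j$ takes at most $2^{(DR+C+o(1))i_j}$ values, where $C$ does not depend on $R$.*

To see this, fix $t\bmod GT_j$. For $l\le j$ let $t_l$ be the last multiple of $GT_l$ up to $t$, so that $t_j\le t_l\le t$. Approximate $x_{t_j}$ by a point of a fixed smallest $\rho_jL^{-GT_j}$-net. Using the matchings, we find a path of successors from that point which stays within $\rho_j$ of $x_{t_j},\dots,x_t$. There are at most $N(\rho_jL^{-GT_j})(q|A|)^{GT_j}$ such paths.

Given the path, (4) shows that $s_l(t_l)$ is the image under $\phi_l$ of a point in a known ball of radius $2\rho_l$. This leaves $m_l$ choices. Then $s_l(t)$ is obtained from it by applying fewer than $GT_l$ of the maps $f_{a,o}$. The total count is at most
$$GT_j\cdot N(\rho_jL^{-GT_j})\cdot(q|A|)^{2Gi_{j+1}}\prod_{l\le j}m_l .$$
Since $j=O(\log i_j)$, the last product is $2^{o(i_j)}$. This proves (b).

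**Step 4: streams and views.** By (b) and (2), the values of $Y_j$ can be written as words of length $T_j$ over one finite alphabet, the same for all $j$. Define *stream $j$* by writing the word for $Y_j(\tau)$ in positions $\tau,\dots,\tau+T_j-1$, for each multiple $\tau$ of $T_j$.

The *window of stream $l$ at depth $i$ and time $t$* consists of the symbols in the positions $p$ with
$$|p-(t-5i_l)|<2(i-i_{l-1}),$$
indexed relative to $t$. For $j\ge j_0+2$ and $i_j\le i<i_{j+1}$, the *view* $V_i(t)$ consists of:

- the residue $t\bmod2^i$;
- the last $14i$ inputs;
- the windows of streams $j$ and $j+1$ at depth $i$.

For smaller $i$, let $V_i$ be constant.

By (2), for $i_j\le i\le i_{j+1}$, every word that meets one of these two windows has its time $\tau$ in $[t-14i,t]$. So the view is a function of the history, and it contains all inputs since any such $\tau$. The residue locates the word boundaries, because $T_{j+1}$ divides $2^i$. Also $14i\le GT_{j-1}$, so (a) applies across this whole interval at levels $j-1$ and above.

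Consider the depth $i=i_{j+1}$, at which stream $j$ is dropped from the view. The window of stream $j+2$ is still empty. That of stream $j+1$ has radius $2T_j\ge T_{j+1}$, so it contains the whole word at its centre. This word gives $Y_{j+1}(\tau')$ for some
$$\tau'\le t-5i_{j+1}=t-5i_j-5T_j .$$
The window of stream $j$ at this depth has radius at most $4T_j$, so all words meeting it have times after $\tau'$. By (a), the view determines that window. Dropping it loses no information.

Consequently, for every $i\in[i_j,i_{j+1})$, the view $V_{i+1}(t)$ is equivalent to $V_i(t)$ enlarged by one bit of the residue, by 14 inputs, and by two in each window radius. The enlarged data contain $V_i(t)$. Together with the input at time $t$ they also give $V_i(t+1)$, because each window moves by one position. In either case, only a bounded number of symbols is discarded.

**Step 5: the realization.** Let $\mathcal V_i$ be the set of values of $V_i$. By step 4, these sets form a tree. Each input $(a,o)$ induces maps $\mathcal V_{i+1}\to\mathcal V_i$ that commute with the parent map, and hence a map $g_{a,o}$ on branches. Assumption 1 of lemma 3.3 holds.

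Let $i_j\le i<i_{j+1}$ with $j\ge j_0+2$. The window of stream $j$ contains a whole word, so by (a) the view determines $Y_{j-1}(t)$. By (4), the points $x_t$ compatible with the view form a set of diameter at most $\epsilon_i=2\rho_{j-2}$. For smaller $i$ take $\epsilon_i=1/(1-c)$. Along a branch these sets are nested, and their closures meet in one point, which we call $\pi(z)$. Thus assumption 2 holds.

By (a), the view is determined by its residue, its inputs and $Y_{j+2}(t-14i)$. So (b) and (2) give
$$\log\big(|\mathcal V_i|\,\epsilon_i^k\big)\le Ri\Big(D(1+2/J)^2-k(1+2/J)^{-3}\Big)+C'i+o(i),$$
with $C'$ independent of $R$. The bracket is negative, so assumption 3 holds once $R$ is large.

Lemma 3.3 now gives a compact $Z\subseteq\mathbb R^k$ on which $\pi$ and the maps $g_{a,o}$ are Lipschitz. Set
$$r^a_z=r^a_{\pi z},\qquad P^a_z=\frac1q\sum_o\delta_{g_{a,o}(z)}.$$
These are Lipschitz. Each history defines a branch with $\pi$-image $x_t$, and such branches are dense. Histories of length zero show that $\pi$ is onto. The identity $\pi_*P^a_z=P^a_{\pi z}$ holds on the dense set by (5), and everywhere by continuity. Lemma 2.2 completes the proof. □

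Together with proposition 2.4, this gives the following criterion.

**Corollary 4.3.** *For an MDP with bounded noise, the following are equivalent:*

1. *$D_0<\infty$;*
2. *it has approximants of polynomial size;*
3. *it has a finite-dimensional Lipschitz realization.*

*When they hold, the least dimension $k_{\min}$ of a Lipschitz realization satisfies $D_0\le k_{\min}\le\lfloor D_0\rfloor+1$. For $c$-regular Lipschitz realizations the same bounds hold with $D_c$ in place of $D_0$.*

The construction used only the box dimension of $K$ and the matchings. With $q=1$ it therefore proves a statement about dynamical systems. Every finite family of Lipschitz self-maps of a compact metric space of upper box dimension below $k$ lifts, through a Lipschitz surjection, to Lipschitz self-maps of a compact subset of $\mathbb R^k$.

## 5 An Obstruction for Unbounded Noise

The proof above stores recent inputs at a bounded cost per step. We now show that the hypothesis which permits this cannot be dropped.

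**Theorem 5.1.** *For every $\delta>0$ there is an MDP with one action, countably many states and finitely many successors per state, such that $D_0<\delta$ but there is no Lipschitz realization in any finite dimension.*

The chain repeatedly hashes a secret. Each hash function is announced in pieces and is too long to remember. An observer who reads the model state to a fixed precision must eventually know the secret, and we show that it cannot come to know it. The intuition comes from memory lower bounds for learning (Raz, 2016). Combining limited independence with a union bound is a familiar device in randomness extraction (Trevisan & Vadhan, 2000).

*Proof.* **The chain.** For $j\ge1$, identify $\{0,1\}^{j^3}$ linearly with the field of that size. A polynomial of degree less than $j$ over this field has $j^4$ bits, which we cut into $j^2$ *chunks* of $j^2$ bits. Let $p_{i,u}$ be the polynomial whose $i$th chunk is $u$ and whose other chunks are zero.

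There is an absorbing state with reward zero. The other states are the tuples $(j,i,x,y,u)$, with $0\le i\le j^2$, field elements $x$ and $y$, and a chunk $u$. We call $x$ the *secret*, and the states with a given $j$ form *block $j$*.

- If $i<j^2$, draw a uniform chunk $u'$ and move to $(j,\,i+1,\,x,\,y+p_{i+1,u'}(x),\,u')$.
- If $i=j^2$, move to $(j-1,0,y',0,0)$, where $y'$ is the first $(j-1)^3$ bits of $y$. When $j=1$, move to the absorbing state instead.

Fix an integer $R\ge1$, and let $\langle v\rangle\in[0,1)$ be the binary fraction with digits $v$. The reward is $2^{-Rj^3}\langle x\rangle$ if $i=0$, and $2^{-Rj^2}\langle u\rangle$ otherwise.

Started at $(j,0,x,0,0)$, the block lasts $j^2+1$ steps and replaces $x$ by $h(x)$, where $h$ is a uniformly random polynomial followed by truncation. The values of $h$ at any $j$ distinct points are independent and uniform.

**Its dimension.** Take $c=2^{-R}$ and an integer $n\ge1$. There are $2^{O(n)}$ states with $j^3\le12n$.

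From a state with $j^3>12n$, the block index stays at least $j/2$ for $n$ steps. During this time, every reward that displays a secret is below $2^{-Rn}$. Drive two such states with the same $(j,i,u)$ by the same chunks. This coupling shows that their distance is at most $4\cdot2^{-Rn}$. Only $2^{O(n)}$ triples $(j,i,u)$ have $j^2\le4n$. If moreover $j^2>4n$, all of the next $n$ rewards are below $2^{-Rn}$, so these remaining states are within $4\cdot2^{-Rn}$ of each other.

Thus $N_c(4\cdot2^{-Rn})\le2^{O(n)}$ with an absolute constant. Hence $D_0\le D_c=O(1/R)$, which is below $\delta$ for large $R$.

**The observer.** Suppose there is a Lipschitz realization. After rescaling, $Z\subseteq[0,1]^k$ and the Lipschitz constant is some $L\ge2$. From now on, implied constants may depend on $k$, $L$ and $R$.

Take a large $j_0$, put $m=(R+2)j_0^3$, and let $j_1$ be the least integer with $j_1^3\ge4km$. Then $m=\Theta(j^3)$ for $j_0\le j\le j_1$. Partition $[0,1]^k$ into $2^{km}$ cubes of side $2^{-m}$.

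Start the chain at $(j_1,0,X,0,0)$ with $X$ uniform, and start the realization at a bisimilar point. Run them together using optimal couplings for $d_c$. Almost surely they remain at distance zero, so their rewards agree. Each has its own transition law given the joint past.

Let $X_j$ be the secret at the start of block $j$, and let $Q_j$ be the cube containing the realization's state at that time. Define
$$g_j=\max_\Lambda\Pr\big(X_j\in\Lambda(Q_j)\big),$$
where $\Lambda$ assigns to each cube a list of at most $2^{j^3/2}$ secrets.

Since $X_{j_1}$ is uniform, $g_{j_1}\le2^{km-j_1^3/2}\le2^{-km}$. At the start of block $j_0$, distinct secrets have rewards at least $2^{-(R+1)j_0^3}>L2^{-m}$ apart. So the cube determines the secret, and $g_{j_0}=1$. For large $j_0$, these two facts contradict the following inequality:
$$g_{j-1}\le g_j+3\cdot2^{-j}\qquad(j_0<j\le j_1).\tag{6}$$

**Proof of (6).** Let $Z_0,\dots,Z_\ell$, with $\ell=j^2+1$, be the path of the realization from the start of block $j$ to the start of block $j-1$. We construct a second path $Z'$. Let $Z'_0$ be a fixed point of $Z\cap Q_j$, depending only on the cube. Given the past and $Z_{i+1}$, draw $Z'_{i+1}$ from the conditional law in a $W$-optimal coupling of $P_{Z_i}$ and $P_{Z'_i}$.

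Given the whole past up to time $i$, the point $Z'_{i+1}$ has law $P_{Z'_i}$. Therefore *the path $Z'$ is conditionally independent of $X_j$ given $Q_j$*. Also $E|Z_i-Z'_i|\le L^i2^{-m}$. Put
$$\zeta=2^jL^{\ell+1}2^{-m}=2^{-m+O(j^2)}.$$
By Markov's inequality, the event $\mathcal E$ that $|Z_i-Z'_i|\le\zeta$ for all $i\le\ell$ has probability at least $1-2^{-j}$.

Distinct chunks have rewards at least $2^{-(R+1)j^2}>2L\zeta$ apart. On $\mathcal E$, rounding the rewards along $Z'$ therefore recovers every chunk. So there is a hash function $\hat h$, computed from $Z'$ alone, that equals $h$ on $\mathcal E$.

Fix lists $\Lambda$ attaining $g_{j-1}$. For a cube $Q$, let $\Lambda^+(Q)$ be the union of the lists of the $2^{O(j^2)}$ cubes within $\zeta$ of $Q$. Its density in $\{0,1\}^{(j-1)^3}$ is at most
$$\sigma=2^{-j^3/2+O(j^2)}.$$
Let $Q'$ be the cube containing $Z'_\ell$. On $\mathcal E$, the event $X_{j-1}\in\Lambda(Q_{j-1})$ implies $\hat h(X_j)\in\Lambda^+(Q')$.

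Call a secret *heavy* if its conditional probability given $Q_j$ exceeds $2^{-j^3/2}$. The heavy secrets form an admissible list, so $X_j$ is heavy with probability at most $g_j$. Let $\nu$ be the conditional law of $X_j$ given $Q_j$, restricted to the other secrets. For a hash function $f$, put
$$\Phi(f)=\max_Q\ \nu\{x:f(x)\in\Lambda^+(Q)\}.$$
By conditional independence, the probability that $X_j$ is not heavy and $\hat h(X_j)\in\Lambda^+(Q')$ is at most $E\,\Phi(\hat h)$. This in turn is at most $E\,\Phi(h)+2^{-j}$. Hence
$$g_{j-1}\le g_j+2\cdot2^{-j}+E\,\Phi(h).$$

The true hash $h$ is independent of $Q_j$. Condition on $Q_j$ and fix $Q$. By $j$-wise independence,
$$E\Big[\nu\{x:h(x)\in\Lambda^+(Q)\}^j\Big]\le\sum_{x_1,\dots,x_j}\nu(x_1)\cdots\nu(x_j)\,\sigma^{|\{x_1,\dots,x_j\}|}\le\big(\sigma+j2^{-j^3/2}\big)^j .$$
The last inequality holds because each successive point either is new, and contributes a factor $\sigma$, or repeats an earlier point, and those have total mass at most $j2^{-j^3/2}$. Summing over the $2^{km}$ cubes and taking $j$th roots gives
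$$E\,\Phi(h)\le2^{km/j}\big(\sigma+j2^{-j^3/2}\big)=2^{-j^3/2+O(j^2)}\le2^{-j}.$$
This proves (6), and the theorem. □

By lemma A.2 below, the obstruction also applies to approximate models. For every $k$ and $L$, the $L$-Lipschitz models on $[0,1]^k$ have worst-state bisimulation error bounded away from zero on this chain, although the chain has approximants of polynomial size.

## 6 Illustration

Consider a family of combination locks. The states are the finite words over $A=\{a,b\}$, together with an absorbing state $\dagger$. An action equal to the first letter deletes that letter, and any other action leads to $\dagger$. The empty word pays reward 1 and leads to $\dagger$. All other rewards are zero.

A word of length $n$ is at distance $c^n$ from $\dagger$ and from every other word of that length. The metric thus contains arbitrarily large equilateral sets, and has no bi-Lipschitz embedding in any $\mathbb R^k$. On the other hand, $N_c(c^n)\le2^n\le N_c(c^n/3)$, so
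$$D_c=\frac1{\log(1/c)},\qquad D_0=0 .$$
One coordinate suffices for a Lipschitz realization. For $c=0.99$ we have $D_c\approx68.97$, so by corollary 4.3 the least dimension of a $c$-regular Lipschitz realization is exactly 69.

When $D_0$ is an integer, both values allowed by corollary 4.3 can occur. Let $S\subseteq[0,1]^2$, and let two actions leave the state fixed and pay its two coordinates. Then $d_c(s,s')=|s-s'|/(1-c)$. For $S=[0,1]\times\{0\}$ we have $D_0=k_{\min}=1$. For $S=[0,1]\times\{0,1,\frac12,\frac14,\dots\}$, the covering number has order $\epsilon^{-1}\log(1/\epsilon)$. Here too $D_0=1$, but proposition 2.4 excludes $k=1$, so $k_{\min}=2$.

## 7 Conclusion

For MDPs with bounded noise, the dimension of the bisimulation metric plays the part that the Hankel rank plays for linear systems. It decides whether a finite-dimensional Lipschitz model exists, and it fixes the least number of coordinates, up to one in the integer case. For these MDPs the classical sufficient condition for polynomial-size approximation is also necessary, up to bisimulation. With arbitrary noise, the same dimension suffices for Hölder models, while Lipschitz models may not exist at all.

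We have not characterized Lipschitz realizability for unbounded noise. Theorem 5.1 shows that finite dimension is not enough, and suggests that a criterion must account for the memory needed to record the noise. Other open questions are the best trade-off between dimension and Lipschitz constant, and what changes if the model state must be a continuous function of the current state.

## Appendix

**Lemma A.1.** *An $\alpha$-Hölder realization, with $0<\alpha\le1$, extends to an $\alpha$-Hölder realization on any cube containing $Z$. The extension preserves $c$-regularity, though not necessarily bounded noise.*

*Proof.* Whitney's extension operator (Stein, 1970, chapter VI) is bounded on Lipschitz functions. It has the form $Ef(x)=\int f\,d\lambda_x$, where $\lambda_x$ is a probability measure on $Z$ and $\lambda_z=\delta_z$ for $z\in Z$. By Kantorovich duality, $W(\lambda_x,\lambda_y)\le C|x-y|$.

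Define the rewards and transition laws at $x$ by averaging with respect to $\lambda_x$. States in $Z$ keep their behaviour. Convexity and Jensen's inequality give the Hölder bounds. Convexity also gives $d_c(x,y)\le W_{d_c}(\lambda_x,\lambda_y)$, which preserves $c$-regularity. □

**Lemma A.2.** *Fix $k$, $L$ and $c$. Suppose that for every $n$ there is an $L$-Lipschitz MDP $M_n$ on $[0,1]^k$ that has a state within $d_c$-distance $1/n$ of each state of $M$. Then $M$ has a $k$-dimensional Lipschitz realization.*

*Proof.* Decreasing $c$ decreases distances, so assume $cL<1$. By the Arzelà–Ascoli theorem, along a subsequence the rewards and transition laws converge uniformly to those of an $L$-Lipschitz MDP $M_\infty$, with errors $\delta_n\to0$. This MDP is $c$-regular, with some constant $C$.

Let $\Delta_n$ be the largest distance between a point viewed in $M_n$ and the same point viewed in $M_\infty$. The fixed point equation gives $\Delta_n\le\delta_n+c(\Delta_n+C\delta_n)$, so $\Delta_n\to0$. Each state of $M$ is therefore arbitrarily close to states of $M_\infty$. By compactness and continuity, it is at distance zero from one of them. □
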